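# The Highest Precision Wall with Exact Queries: Every Optimizer Must Find the Scales in Turn

Claude

*Autonomous unpublished manuscript*

## Abstract

A precision wall is the steepest power-law decay at which an optimizer recovers the weakest direction of a target within a budget. Kyo (2026b) raises the walls of Adam and grafted Shampoo on Gaussian matrix sensing by setting one constant. We ask how far any optimizer could raise them on the same random instances, in exact arithmetic, for large dimension $V$ and rank $2\le D\le V^{1/4}$. The optimizer sees all $m$ measurements, $VD\le m\le V^2$, and in each step multiplies every sensing matrix by up to $\sqrt V$ vectors of its choice. This covers gradient, Gauss–Newton and Hessian-vector methods on the factored loss.

For every spectrum we prove that $\Omega(\Phi\ln V)$ steps are necessary, where $\Phi$ is an explicit integral that counts spectral scales. A staged method that knows the spectrum matches this up to an additive $O(\ln(\kappa m/V))$, with $\kappa$ the condition number. It needs $m\ge1.4VD$ and few eigenvalues at each scale relative to $m/V$; any spectrum qualifies once $m/(VD)$ is a large constant.

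With $1.5VD$ measurements and eigenvalues $i^{-s}$, for $s$ between a large constant and $\sqrt D$, the optimal number of steps is $\Theta(s\ln V/\ln s)$. With $m/(VD)$ a large constant, the worst spectrum of large condition number $\kappa$ costs $\Theta(\ln V\,\ln\kappa/(\ln\ln\kappa)^2)$ gradients, provided $\ln\kappa\le D$ and $(\ln\ln\kappa)^2\le\ln V$.

## 1 Introduction

A small loss does not show that the weak components of a signal have been learned. Kyo (2026a,b) measures them directly, by steepening a power-law spectrum until the weakest direction is no longer recovered to 5% in $T$ steps. On low-rank matrix sensing, Kyo (2026b) forecasts this wall from the constant in an optimizer's denominator and raises it by setting that constant near the stability limit. The forecast budget is proportional to the condition number of the Hessian at the solution. That number is at least of order $D^s$ for rank $D$ and decay exponent $s$, so the forecast wall grows only like $\ln T/\ln D$.

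This leaves open how much of the wall belongs to the optimizer and how much to the problem. The measurements are noiseless, and a better preconditioner might be expected to find all directions at once.

We show that no optimizer can. A strong direction that has not been found acts as Gaussian noise in every measurement, and that noise hides much weaker directions. Their overlap with the optimizer's queries stays polynomially small until the strong direction is found. Only then can it begin to grow, and it grows at most geometrically. The optimizer therefore pays for a search from a nearly random start once for each scale of the spectrum.

Our main result gives the total cost up to constants, for large $V$ and $D\le V^{1/4}$ (Section 5). At Kyo's measurement ratio, a budget of $T=\tau\ln V$ steps supports a wall of order $\tau\ln\tau$ and no higher, for $\tau$ between a large constant and a small multiple of $\sqrt D/\ln D$. The lower bound allows any update rule, any memory and unlimited computation between queries. The closest earlier bound, for spiked matrices, gives a single factor $\ln V$ when a step may query a block of vectors (Simchowitz et al., 2018). Ours multiplies that factor by a count of scales, and the staged method shows that the count has the right order.

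Section 2 defines the problem and the queries. Section 3 gives the lower bound, Section 4 the method, and Section 5 combines them. Discussion, related work and limitations follow. All proofs are in the appendices.

## 2 Problem and Measurement

**The problem.** The target is
$$M=\sum_{i=1}^D\sigma_iq_iq_i^\top,\qquad \sigma_1\ge\dots\ge\sigma_D>0,\qquad\kappa=\sigma_1/\sigma_D,$$
where $q_1,\dots,q_D$ is a uniformly random orthonormal frame in $\mathbb R^V$. The sensing matrices are $A_k=(G_k+G_k^\top)/2$ for $k\le m$. The $G_k$ have independent $\mathcal N(0,1/m)$ entries and are independent of the frame. Write $\mathcal AX=(\langle A_k,X\rangle)_{k\le m}$ and $b=\mathcal AM$. The loss and its gradient are
$$\mathcal L(U)=\tfrac14\|\mathcal A(UU^\top)-b\|^2,\qquad\nabla\mathcal L(U)=\mathcal A^*\mathcal A(UU^\top-M)\,U .$$
Up to scaling, Kyo (2026b) studies the case $\sigma_i=i^{-s}$, $m=\mathrm{round}(1.5VD)$.

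Throughout, $V$ exceeds an absolute constant and
$$2\le D\le V^{1/4},\qquad VD\le m\le V^2,\qquad \nu:=m/V. \tag{1}$$
Unmarked norms are Euclidean or Frobenius. The letters $c,C$ denote positive absolute constants that may change between uses.

**Optimizers.** An optimizer knows $b$ and the spectrum, and may be randomized. In step $t$ it chooses a matrix $W_t$ with at most $\sqrt V$ columns, as any measurable function of what it has seen. It then receives the exact products
$$A_1W_t,\dots,A_mW_t .$$
We call this a *full query*. After $T$ steps it returns a matrix $U$ with at most $\sqrt V$ columns.

One full query supplies the loss, every per-measurement gradient and the whole Gauss–Newton matrix at a point. It can also supply Hessian-vector products, or losses at several perturbed points. The model thus contains Adam, Shampoo, SOAP and grafting, with any constants and schedules. It also contains two-point methods with up to $\sqrt V/(2D)$ pairs per step. A *gradient query* returns only $\nabla\mathcal L(U)$ at one $U\in\mathbb R^{V\times D}$.

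**The wall.** As in Kyo (2026b), the error is
$$\mathrm{err}(U)=\|(UU^\top-M)q_D\|/\sigma_D,$$
and a run succeeds if $\mathrm{err}(U)\le0.05$. For $\sigma_i=i^{-s}$, the *highest wall* $s^*(T)$ is the supremum of the $s$ at which some $T$-step optimizer succeeds with probability at least $1/2$.

**Counting scales.** Put $x_i=\ln\sigma_i$ and define
$$r(x)=\sum_{i=1}^De^{-2|x-x_i|},\qquad \ell(x)=1+\ln\frac{\nu}{r(x)},\qquad \Phi=\int_{-\infty}^{\infty}\frac{dx}{\ell(x)^2}. \tag{2}$$
Here $r(x)$ counts the eigenvalues near $e^x$, and $\nu/r(x)$ is the number of measurements per unknown at that scale. The function $\ell$ is 2-Lipschitz. With $\mathrm{dist}(x)=\min_i|x-x_i|$, it satisfies
$$1+2\,\mathrm{dist}(x)\le\ell(x)\le1+\ln\nu+2\,\mathrm{dist}(x). \tag{3}$$
Let $\ell_{\min}=\min_x\ell(x)$.

**Subspaces.** For a subspace $S\subseteq\mathbb R^V$ with projector $P_S$, and for symmetric $X$, put
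$$X_{\perp S}=P_S^\perp XP_S^\perp,\qquad X_{\parallel S}=X-X_{\perp S},\qquad\mathcal T_S=\{X:X_{\perp S}=0\}.$$
The map $X\mapsto X_{\parallel S}$ is the orthogonal projection onto $\mathcal T_S$. Members of $\mathcal T_S$ have rank at most $2\dim S$. Knowing all the products $A_kP_S$ is the same as knowing $\mathcal A$ on $\mathcal T_S$.

## 3 Directions Not Yet Found Hide Weaker Ones

Treat the output as a last query $W_{T+1}=U$. Let $S_t$ be the span of the columns of $W_1,\dots,W_t$, with $S_0=\{0\}$. We track the unexplored energy and the overlap with each direction:
$$v_t=\|M_{\perp S_t}\|^2,\qquad\alpha_j(t)=\big\|P_{S_t+\mathrm{span}(q_i:\,i\ne j)}\,q_j\big\|^2 .$$

**Proposition 1.** *Assume (1) and $T\le V^{0.3}$. There is an absolute constant $K\ge1$ such that, for every optimizer, the following holds with probability at least $1-e^{-\sqrt V}$. For all $j\le D$ and $0\le t\le T$ with $\alpha_j(t)\le1/100$,*
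$$\alpha_j(t+1)\le K\,\frac{\nu\sigma_j^2}{v_t}\,\alpha_j(t)+V^{-1/6}. \tag{4}$$

While $v_t\ge2K\nu\sigma_j^2$, the overlap with $q_j$ cannot exceed $2V^{-1/6}$. Steps spent during that time give no head start beyond this level. Adding the costs of successive scales gives the lower bound.

**Theorem 1.** *Assume (1). For every spectrum and every optimizer with $T+1\le c\,\Phi\ln V$, the output satisfies $\mathrm{err}(U)\ge0.99$ with probability at least $1-e^{-\sqrt V}$.*

Appendix B proves both statements.

**What is new.** The use of an overlap potential with truncated likelihood ratios is due to Simchowitz et al. (2018), who build on Price and Woodruff (2013). Their noise is an independent matrix of fixed size. Here the noise is the unexplored part of the signal, so it shrinks adaptively and depends on the direction being sought. We handle this by comparing the likelihoods of three targets, in which that direction is absent, present and doubled. The comparison gives (4) with the realized value of $v_t$, which lets us chain the scales.

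## 4 A Staged Method Matches the Bound

The method moves down the spectrum on a schedule set in advance. At position $x$ define
$$\lambda=e^x,\qquad\delta=\big(r(x)/\nu\big)^{1/8},\qquad\epsilon=\lambda\sqrt\nu\,\delta^3,\qquad d=\#\{i:\sigma_i\ge\lambda\}. \tag{5}$$
To *fit on* $S$ is to minimize $\|\mathcal AY-b\|$ over $Y\in\mathcal T_S$, to within distance $\delta\epsilon$ of the minimizer. Start from $x=x_1$ and $\hat M=0$. While $\lambda>\sigma_D/(40\sqrt\nu)$, run the following stage.

1. **Prune.** Let $\hat M_d$ be a best symmetric approximation of $\hat M$ of rank at most $d$. Let $S$ be a $d$-dimensional subspace containing its range.
2. **Fit.** Fit on $S$ to obtain $\tilde M$. If $\nu\delta^4<1$, set $\hat M=\tilde M$ and go to step 5.
3. **Search.** Put $R=\mathcal A^*(b-\mathcal A\tilde M)$ and $w=\min(4D,\lceil\nu\delta\rceil)$. Let $p$ be the least odd integer that is at least $8\ln V/\ln(1/\delta)$. Draw a fresh Gaussian $\Omega\in\mathbb R^{V\times w}$ and let $H$ be the range of $R^p\Omega$.
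4. **Refit.** Fit on $S+H$ to obtain the new $\hat M$.
5. **Advance.** Replace $x$ by $x-\frac12\ln(1/\delta)$.

At the end, return $U\in\mathbb R^{V\times D}$ with $UU^\top$ nearest to $\hat M$.

**Theorem 2.** *There is an absolute constant $\ell_0$ with the following property. Assume (1), $m\ge1.4VD$ and $\ell_{\min}\ge\ell_0$. With probability at least $1-1/V$, the method returns $U$ with $\|UU^\top-M\|\le0.05\,\sigma_D$. It can be run with at most*
$$C\Big(\Phi\ln V+\frac{\ln(\kappa\nu)}{\ell_{\min}}\Big)\ \text{full queries},\qquad\text{or}\qquad C\big(\Phi\ln V+\ln(\kappa\nu)\big)\ \text{gradient queries}.$$

Since $r\le D$, the condition on $\ell_{\min}$ holds for every spectrum once $m\ge e^{\ell_0}VD$. For steep spectra it also holds at $m=1.5VD$, which is too few measurements for a restricted isometry on all matrices of rank $2D$. Appendix C avoids that property. Pruning keeps $S$ so close to the true leading eigenspace that a union bound over all possible $S$ costs only a small fraction of $m$ in the exponent.

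## 5 Main Result: The Highest Wall in a Fixed Budget

**Theorem 3 (power laws).** *Assume (1), $m=\mathrm{round}(1.5VD)$ and $\sigma_i=i^{-s}$. There is an absolute constant $s_0$ such that, for $s_0\le s\le\sqrt D$, the least number of full queries that gives success with probability at least $1/2$ is*
$$\Theta\Big(\frac{s\ln V}{\ln s}\Big).$$
*The same holds for gradient queries if $\ln D\cdot\ln s\le\ln V$. With $\tau=T/\ln V$, the highest wall for full queries is*
$$s^*(T)=\Theta(\tau\ln\tau)\qquad\text{for }\ C\le\tau\le c\sqrt D/\ln D .$$

**Theorem 4 (the worst spectrum).** *Fix an integer $\rho\ge e^{\ell_0}$. Assume (1) and $m=\rho VD$. Let $\bar\kappa$ satisfy $C\le\ln\bar\kappa\le D$ and $(\ln\ln\bar\kappa)^2\le\ln V$. Among spectra with $\kappa\le\bar\kappa$, the largest number of queries needed for success with probability at least $1/2$ is*
$$\Theta\Big(\frac{\ln V\,\ln\bar\kappa}{(\ln\ln\bar\kappa)^2}\Big).$$
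*This holds for full queries and for gradient queries, with constants depending only on $\rho$.*

Appendix D derives both by evaluating $\Phi$.

## 6 Discussion

**Why the integrand is $1/\ell^2$.** Near scale $x$, the ratio of a direction's energy to the noise is exponential in $\ell(x)$. A search there takes about $\ln V/\ell$ steps. It uncovers an interval of about $\ell$ on the logarithmic axis. The cost per unit length is therefore about $\ln V/\ell^2$.

**What a better optimizer can remove.** Under the conditions of Theorem 3, the exponential dependence on $s$ in Kyo's forecast can be reduced to $s/\ln s$, and no further. In Theorem 4 the logarithms of dimension and condition number multiply. No optimizer in the model achieves their sum, $O(\ln V+\ln\kappa)$, from $O(VD)$ measurements.

**First, second and zeroth order.** When $\Phi\ln V$ dominates the gradient bound in Theorem 2, access to Gauss–Newton matrices saves only a constant factor over gradients. The loss is quartic, so the four-point central difference gives a partial derivative exactly. The method can therefore also run on $4VD$ loss values per gradient, without the cubic floor that Kyo (2026b) reports for two-point differences.

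## 7 Related Work

**Weak directions in low-rank recovery.** Learning in order of strength is known for particular dynamics: deep linear networks (Saxe et al., 2014), gradient flow on factorizations (Li et al., 2021), and gradient descent on matrix sensing (Jin et al., 2023). Proposition 1 shows that, between well-separated scales, a limited number of measurements forces this order on every optimizer in our model.

**Query lower bounds.** Simchowitz et al. (2018) prove that a rank-$D$ spike needs $\Omega(D\ln V)$ matrix-vector products at constant gap. With $D$ vectors per step this is one factor $\ln V$. Kacham and Woodruff (2023) bound the rounds of adaptive linear sensing. Other matrix-vector bounds concern linear systems (Braverman et al., 2020; Dereziński et al., 2026) and low-rank approximation (Zhang et al., 2026). Celentano et al. (2020) bound the error of a class of first-order methods on random designs after a fixed number of steps. We know of no earlier bound for random matrix sensing that charges each scale separately.

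**Conditioning and staged methods.** From a spectral start and $O(VD\kappa^2)$ measurements, gradient descent converges linearly (Stöger and Zhu, 2024), and scaled gradient descent does so at a rate independent of $\kappa$ (Li and Huang, 2026). From a small random start, Xu et al. (2023) obtain an iteration count polylogarithmic in $V$ and $\kappa$, with a sample size polynomial in $\kappa$. Singular value projection needs only $O(VD)$ measurements, but reads the whole matrix $\mathcal A^*(b-\mathcal A\hat M)$ in each iteration (Jain et al., 2010).

The parts of our method have precedents. Stages appear in Jain et al. (2013) and Hardt and Wootters (2014), searching and pruning in Lee and Bresler (2010), and least squares on a tangent space in Luo et al. (2020). We add the schedule (5) and an analysis that matches the lower bound.

## 8 Limitations

1. **Scale.** The constants are large. The results make no numerical prediction for Kyo's experiments, where $T$ far exceeds $V$.
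2. **Queries.** We count steps, not arithmetic. A method that forms a whole matrix $\mathcal A^*z$, as a direct spectral initialization does, is not making one query in our model.
3. **Flat spectra.** At $m=1.5VD$ the lower bound holds for every spectrum. The upper bound needs $\ell_{\min}\ge\ell_0$, and the method uses the spectrum.
4. **The additive term.** We do not prove the second terms in Theorem 2 necessary. They dominate for extremely steep spectra, and we do not determine the wall for budgets beyond Theorem 3.
5. **Loss values.** For zeroth-order methods we bound the number of steps. We do not determine the optimal total number of loss values.

## Appendix A: Standard Gaussian Estimates

For fixed symmetric $X$ we have $\mathcal AX\sim\mathcal N(0,\|X\|^2I/m)$. The restrictions of $\mathcal A$ to fixed orthogonal subspaces are independent. We use four known facts.

**(F1) Bernstein's inequality.** For fixed symmetric $X,Y$ of norm at most 1, and a fixed orthogonal projector $\Pi$ of rank $\chi m$,
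$$\mathbb P\big(|\langle\Pi\mathcal AX,\mathcal AY\rangle-\chi\langle X,Y\rangle|>u\big)\le2e^{-cm\min(u,u^2)}.$$

**(F2) Low-rank nets** (Candès and Plan, 2011, Lemma 3.1). For $\theta<1$, any set of unit-norm $V\times V$ matrices of rank at most $n$ contains a $\theta$-net with at most $(C/\theta)^{3Vn}$ points.

**(F3) Singular values** (Davidson and Szarek, 2001). For $n\le m$, consider an $m\times n$ standard Gaussian matrix. Its least singular value is at least $\sqrt m-\sqrt n-u$, and its largest is at most $\sqrt m+\sqrt n+u$. Each bound fails with probability at most $e^{-u^2/2}$.

**(F4) Power iteration** (Halko et al., 2011, Theorems 9.1 and 9.2). Let $R$ be fixed and symmetric, $p$ odd, and $H$ the range of $R^p\Omega$ for Gaussian $\Omega\in\mathbb R^{V\times w}$. Write $\mathrm{sv}_i$ for the $i$th singular value. Then
$$\|P_H^\perp R\|_{\rm op}\le\big(1+\|\Omega_2\Omega_1^{-1}\|_{\rm op}\big)^{1/p}\,\mathrm{sv}_{w+1}(R).$$
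Here $\Omega_1$ consists of the first $w$ rows of $\Omega$ in a singular basis of $R$, and $\Omega_2$ of the rest. Sankar et al. (2006) give $\mathbb P(\|\Omega_1^{-1}\|_{\rm op}>u)\le C\sqrt w/u$. Taking $u=V^3$ and using (F3), the prefactor is at most $V^{4/p}$ with probability at least $1-V^{-2}$.

The next lemma is also standard.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-e^{-V}$ on which, for all symmetric $X,Y$ of rank at most $20D$,*
$$|\langle\mathcal AX,\mathcal AY\rangle-\langle X,Y\rangle|\le C\sqrt{D/\nu}\,\|X\|\|Y\|,\qquad\text{and hence}\qquad\|\mathcal AX\|\le C\|X\|. \tag{6}$$

*Proof.* Take a $1/10$-net of the unit-norm symmetric matrices of rank at most $20D$ from (F2). Apply (F1) to all pairs in the net with $u=C\sqrt{D/\nu}$. Since $D\le\nu$, we have $m\min(u,u^2)\ge CVD$, which pays for the union bound. The difference between a matrix and its net point is a sum of two orthogonal symmetric matrices of rank at most $20D$. So the supremum $z$ of the deviation satisfies $z\le u+(2\sqrt2/10)z$. ∎

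## Appendix B: Derivation of Proposition 1 and Theorem 1

The matrices $(q_iq_i^\top)_{\perp S_t}$ are positive semidefinite, so their inner products are nonnegative. Also $\|P_{S_t}q_i\|^2\le\alpha_i(t)$. Therefore
$$v_t\ge\sum_i\sigma_i^2\,(1-\alpha_i(t))^2. \tag{7}$$

### Proof of Proposition 1

Fix the optimizer's random seed. Let $\mathcal F_t$ be generated by $b$ and the first $t$ answers. Then $S_{t+1}$ is $\mathcal F_t$-measurable. For symmetric $X$ write $X_t=X_{\parallel S_t}$. Note that $v_0=\sum_i\sigma_i^2$ is not random.

**The likelihood.** Let $\varphi_v$ be the density of $\mathcal N(0,vI_m/m)$. Let $\mathbb Q$ be the law under which the frame, $\mathcal A$ and $b$ have their true marginals but are independent. Thus $b$ has density $\varphi_{v_0}$. For a fixed symmetric $X$ define
$$Z_t(X)=\frac{\varphi_{v_0-\|X_t\|^2}(b-\mathcal AX_t)}{\varphi_{v_0}(b)}\quad\text{if }\|X_t\|^2<v_0,\qquad Z_t(X)=0\quad\text{otherwise}.$$
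This is $\mathcal F_t$-measurable, and $Z_0(X)=1$.

Under $\mathbb Q$, given $\mathcal F_t$, the restriction of $\mathcal A$ to $\mathcal T_{S_t}^\perp$ has its unconditioned Gaussian law. So $\mathcal A(X_{t+1}-X_t)$ is Gaussian with covariance $(\|X_{t+1}\|^2-\|X_t\|^2)I/m$. The event $\|X_{t+1}\|^2<v_0$ belongs to $\mathcal F_t$. On it, convolving the two Gaussians gives $\mathbb E_{\mathbb Q}[Z_{t+1}(X)\mid\mathcal F_t]=Z_t(X)$. Off it, $Z_{t+1}(X)=0$. Hence
$$\mathbb E_{\mathbb Q}Z_t(X)\le1. \tag{8}$$

Now let $\mathbb P$ be the true law and condition on the frame. We claim that on $\{v_t>0\}$, the density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_t$ is $Z_t(M)$. We also claim that, given $\mathcal F_t$, the restriction of $\mathcal A$ to $\mathcal T_{S_t}^\perp$ is Gaussian conditioned only on
$$\mathcal A(M-M_t)=b-\mathcal AM_t .$$
Both claims hold at $t=0$. The next answer reveals $\mathcal A$ on $\mathcal T_{S_{t+1}}\cap\mathcal T_{S_t}^\perp$. Before conditioning, the part still hidden adds an independent $\mathcal N(0,v_{t+1}I/m)$ vector to the left side of the constraint. If $v_{t+1}>0$, Bayes' rule shows that the revealed block has density
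$$\frac{\varphi_{v_{t+1}}(b-\mathcal AM_{t+1})}{\varphi_{v_t}(b-\mathcal AM_t)}$$
with respect to its unconditioned law. The hidden part is then conditioned only on the updated constraint. The ratios telescope, which proves both claims.

**Three targets.** Fix $j$ and $t$, and write
$$\alpha=\alpha_j(t),\quad v=v_t,\quad\xi^2=\sigma_j^2\alpha/v,\quad\Delta=(\sigma_jq_jq_j^\top)_t,\quad z=b-\mathcal AM_t,\quad M^\pm=M\pm\sigma_jq_jq_j^\top .$$
Suppose, with the constant from (6), that
$$\alpha\le1/100,\qquad\|z\|\le C\sqrt v,\qquad\|\mathcal A\Delta\|\le C\|\Delta\|. \tag{9}$$
Under $\mathbb P$ the last two conditions hold on $\mathcal E$, because $z=\mathcal AM_{\perp S_t}$ and $\Delta$ has rank at most 2. We show that (9) implies
$$Z_t(M)\le e^{C_1m\xi^2}\sqrt{Z_t(M^-)\,Z_t(M^+)} \tag{10}$$
for an absolute constant $C_1$.

By (7), $v>0$ and $\xi\le\sqrt\alpha/(1-\alpha)\le1/8$. Next,
$$\|\Delta\|^2=\sigma_j^2\big(1-\|P_{S_t}^\perp q_j\|^4\big)\le2\sigma_j^2\alpha=2\xi^2v .$$
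Since $M^-q_j=0$,
$$\langle M_t,\Delta\rangle=\|\Delta\|^2-\sigma_j\,q_j^\top M^-_{\perp S_t}q_j .$$
We have $0\preceq M^-_{\perp S_t}\preceq M_{\perp S_t}$, and the range of $M^-_{\perp S_t}$ lies in $S_t+\mathrm{span}(q_i:i\ne j)$. Thus $0\le q_j^\top M^-_{\perp S_t}q_j\le\alpha\sqrt v$, and
$$|\langle M_t,\Delta\rangle|\le\max(2\xi^2,\xi\sqrt\alpha)\,v\le\xi v/4 .$$

For $|h|\le1$ put
$$u(h)=\frac{v_0-\|M_t+h\Delta\|^2}{v},\qquad g(h)=\frac{\|z-h\mathcal A\Delta\|^2}{v}.$$
The estimates above give $u(0)=1$, $|u'|\le\xi$ and $|u''|\le4\xi^2$, so $7/8\le u\le9/8$. They also give $g\le C$, $|g'|\le C\xi$ and $|g''|\le C\xi^2$. Up to an additive constant,
$$\ln Z_t(M+h\sigma_jq_jq_j^\top)=-\frac m2\Big(\ln u(h)+\frac{g(h)}{u(h)}\Big).$$
The second derivative of this function is therefore at most $Cm\xi^2$ in absolute value. Comparing its value at $0$ with the average of its values at $\pm1$ gives (10).

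**Change of measure.** For an integer $n\ge1$ put $a_n=K(n-1)/V+V^{-1/6}$. Let $E_n$ be the event that (9) holds, $n-1\le m\xi^2<n$, and $\alpha_j(t+1)>a_n$. This event depends only on the frame and $\mathcal F_t$. On $\mathcal E$, a violation of (4) at $(j,t)$ lies in some $E_n$. By (10), Cauchy–Schwarz, and (8) applied to $M^+$,
$$\mathbb P(E_n)=\mathbb E_{\mathbb Q}[Z_t(M)1_{E_n}]\le e^{C_1n}\Big(\mathbb E_{\mathbb Q}\big[Z_t(M^-)\,1\{\alpha_j(t+1)>a_n\}\big]\Big)^{1/2}.$$

Under $\mathbb Q$, condition on $\mathcal F_t$ and on the $q_i$ with $i\ne j$. Then $Z_t(M^-)$ is fixed, and $q_j$ is a uniform unit vector in a space of dimension $V'=V-D+1\ge V/2$. The overlap $\alpha_j(t+1)$ is its squared projection on a fixed subspace of dimension $k\le(T+1)\sqrt V\le2V^{0.8}$. Multiplying this overlap by an independent $\chi^2_{V'}$ variable gives a $\chi_k^2$ variable. Jensen's inequality then gives $\mathbb Ee^{V'\alpha_j(t+1)/4}\le2^{k/2}$. So the overlap exceeds $a_n$ with conditional probability at most $\exp(V^{0.8}-Va_n/8)$.

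Apply (8) to $M^-$ and take $K=16(C_1+1)$. This yields
$$\mathbb P(E_n)\le\exp\big(C_1-(n-1)+V^{0.8}-V^{5/6}/16\big).$$
Summing over $n,j,t$ and adding $\mathbb P(\mathcal E^c)$ gives at most $e^{-\sqrt V}$ for large $V$. ∎

### Proof of Theorem 1

**Choosing separated scales.** Fix an absolute $L\ge1$ with $Ke^{1-2L}\le1/2$. Let $I(x)$ be the open interval with center $x$ and radius $L\ell(x)$. Choose points one at a time, each minimizing $\ell$ among the $x$ for which $I(x)$ misses all earlier intervals. The admissible set is closed and $\ell$ tends to infinity, so a minimizer exists whenever that set is nonempty. By (3), every interval contains some $x_i$. The process therefore stops after $N\le D$ points $y_1,\dots,y_N$. Put $\ell_n=\ell(y_n)$.

For any $x$, let $y_n$ be the first chosen point whose interval meets $I(x)$. Then $\ell(x)\ge\ell_n$ and $|x-y_n|\le2L\ell(x)$. Consequently
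$$\Phi\le\sum_{n=1}^N\int\frac{dx}{\max(\ell_n,|x-y_n|/2L)^2}=8L\sum_{n=1}^N\frac1{\ell_n}\le CD. \tag{11}$$
In particular the budget in Theorem 1 is at most $V^{0.3}$. We work on the event of Proposition 1.

Relabel so that $y_1>\dots>y_N$, and put $J_n=\{j:x_j\le y_n+\ell_n\}$. These sets decrease with $n$, and by (3) each contains the index $D$. Indices outside $J_n$ contribute at most $De^{-2\ell_n}$ to $r(y_n)=\nu e^{1-\ell_n}$. Since $\sigma_j^2\ge e^{2y_n}e^{-2|x_j-y_n|}$,
$$\sum_{j\in J_n}\sigma_j^2\ge e^{2y_n}\big(\nu e^{1-\ell_n}-De^{-2\ell_n}\big)\ge2\nu e^{2y_n-\ell_n}. \tag{12}$$

**The searches cannot overlap.** Suppose $\alpha_D(T+1)>1/100$. Let $t_n$ be the first time at which some $j\in J_n$ has $\alpha_j(t)>1/100$, and put $t_0=0$. Then $t_0\le t_1\le\dots\le t_N\le T+1$.

For $t<t_n$, (7) and (12) give $v_t\ge\nu e^{2y_n-\ell_n}$. The multiplier in (4) is then at most $Ke^{\ell_n+2(x_j-y_n)}$. We use this in two ways.

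- For $j\in J_{n+1}$, disjointness of the intervals gives $x_j\le y_n-L\ell_n$. The multiplier is at most $1/2$ at all times before $t_n$. Since $\alpha_j(0)=0$, we get $\alpha_j(t_n)\le2V^{-1/6}$.
- For $j\in J_n$, the multiplier is at most $Ke^{3\ell_n}$. So before $t_n$, the quantity $\max(\alpha_j(t),V^{-1/6})$ grows by a factor of at most $2Ke^{3\ell_n}$ per step.

All overlaps in $J_n$ are thus at most $2V^{-1/6}$ at time $t_{n-1}$, and
$$t_n-t_{n-1}\ge\frac{\ln(V^{1/6}/200)}{\ln(2K)+3\ell_n}\ge\frac{c\ln V}{\ell_n}.$$
Summing and using (11) gives $T+1\ge c'\Phi\ln V$ for an absolute $c'>0$.

Take the constant in Theorem 1 smaller than $c'$. Then $\alpha_D(T+1)\le1/100$. The range of $U$ lies in $S_{T+1}$, so
$$\mathrm{err}(U)\ge\|P_{S_{T+1}}^\perp q_D\|\ge0.99 .\qquad∎$$

## Appendix C: Derivation of Theorem 2

Condition on the frame, and let $P_d$ project onto $\mathrm{span}(q_1,\dots,q_d)$. Since $\delta=e^{-(\ell-1)/8}$, a large $\ell_0\ge2$ ensures $\delta\le\delta_0$ for as small an absolute constant $\delta_0$ as we need. The constants $C$ below do not depend on $\delta_0$. Let $\Pi_S$ be the projector in $\mathbb R^m$ onto the orthogonal complement of $\mathcal A\mathcal T_S$.

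### Estimates near the true eigenspaces

**Lemma 2.** *For $\theta\le1/2$, any family of projectors $P$ with $\|P-P_d\|^2\le a$ contains a $\theta$-net in operator norm of size at most $\exp(CVa\theta^{-2}\ln(1/\theta))$.*

*Proof.* Delete the singular values of $P-P_d$ that are at most $\theta/4$. What remains has rank at most $n=\lfloor16a/\theta^2\rfloor$ and operator norm at most 1. It can be written $FG^\top$ with $F,G$ in the operator-norm unit ball of $\mathbb R^{V\times n}$. By a volume bound, that ball has a $\theta/8$-net of size at most $(24/\theta)^{Vn}$. So $(24/\theta)^{2Vn}$ balls of radius $\theta/2$ cover the family. Choose one member of the family from each ball that meets it. ∎

We also use the elementary bound
$$\|X_{\perp S}-X_{\perp S'}\|\le2\|P_S-P_{S'}\|_{\rm op}\|X\|. \tag{13}$$

**Lemma 3.** *There is an absolute $\eta_0>0$ such that the following holds on $\mathcal E$, outside an event of probability $De^{-cm}$. For all $d\le D$ and all $S$ with $\dim S\le5D$ and $\|P_S-P_d\|^2\le\eta_0\nu$,*
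$$\|\mathcal AY\|\ge\|Y\|/20\qquad\text{for every }Y\in\mathcal T_S .$$

*Proof.* We have $\dim S-d\le\|P_S-P_d\|^2$. Since $m\ge1.4VD$, for small $\eta_0$ this gives
$$\dim\mathcal T_S\le V\dim S\le(5/7+\eta_0)m\le3m/4 .$$
For fixed $S$, (F3) gives $\|\mathcal AY\|\ge\|Y\|/10$ on $\mathcal T_S$, except with probability $e^{-cm}$.

Take a $\theta$-net from Lemma 2, with $\theta$ a small absolute constant. It has at most $e^{C\eta_0m}$ points, so for small $\eta_0$ a union bound covers the net. Now let $Y\in\mathcal T_S$, and let $S'$ be a net point within $\theta$ of $S$. By (13), $\|Y_{\perp S'}\|\le2\theta\|Y\|$. By (6),
$$\|\mathcal AY\|\ge\|\mathcal AY_{\parallel S'}\|-\|\mathcal AY_{\perp S'}\|\ge\Big(\frac{1-2\theta}{10}-2C\theta\Big)\|Y\|\ge\frac{\|Y\|}{20}.\qquad∎$$

**Lemma 4.** *Fix $d\le D$ and $\delta\le\delta_0$ with $\nu\delta^4\ge1$. The following holds on the events of Lemmas 1 and 3, outside an event of probability $2e^{-cV}$. For every $d$-dimensional $S$ with $\|P_S-P_d\|^2\le32\nu\delta^6$, and all $X,Y\in\mathcal T_S^\perp$ of rank at most $\min(D,\nu\delta^4)$,*
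$$|\langle\Pi_S\mathcal AX,\mathcal AY\rangle-\chi\langle X,Y\rangle|\le C\delta\|X\|\|Y\|,\qquad\chi=1-\frac{\dim\mathcal T_S}m\ge\frac14 .$$

*Proof.* The number $\chi$ depends on $S$ only through $d$. For all unit-norm symmetric $X,Y$ of the stated rank, define
$$F(S,X,Y)=\langle\Pi_S\mathcal AX,\mathcal AY\rangle-\chi\langle X_{\perp S},Y_{\perp S}\rangle .$$
The first term does not change when $X,Y$ are replaced by $X_{\perp S},Y_{\perp S}$. For fixed $S$, the projector $\Pi_S$ almost surely has rank $\chi m$, and it is independent of $\mathcal A$ on $\mathcal T_S^\perp$. So (F1) gives $\mathbb P(|F|>\delta)\le2e^{-cm\delta^2}$ for each fixed triple.

Take $\delta$-nets for $S$ from Lemma 2 and for $X,Y$ from (F2). There are at most $\exp(Cm\delta^4\ln(1/\delta))$ triples. For small $\delta_0$, all of them satisfy $|F|\le\delta$, except with probability $2e^{-cm\delta^2}\le2e^{-cV}$.

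It remains to pass from the nets to all triples. Let $S,S'$ be in the family with $\|P_S-P_{S'}\|_{\rm op}\le\delta$. By Lemma 3, a unit vector in $\mathcal A\mathcal T_S$ equals $\mathcal AZ$ for some $Z\in\mathcal T_S$ with $\|Z\|\le20$. By (13) and (6), it lies within $C\delta$ of $\mathcal AZ_{\parallel S'}\in\mathcal A\mathcal T_{S'}$. The same holds with $S$ and $S'$ exchanged. The identity $P-P'=(I-P')P-P'(I-P)$ then gives $\|\Pi_S-\Pi_{S'}\|_{\rm op}\le C\delta$. Together with (6) and (13), this shows that moving a triple to the nets changes $F$ by at most $C\delta$. ∎

### One stage

Assume the conclusions of Lemmas 1 and 3. In stages that search, assume also those of Lemma 4 and (F4). We prove that a stage starting with $\|\hat M-M\|\le\epsilon$ ends with
$$\|\hat M-M\|\le C\delta\epsilon. \tag{14}$$

**Pruning.** Split $M=M_{\rm hi}+M_{\rm lo}$, where $M_{\rm hi}$ holds the first $d$ eigenvalues. By (2) and (5),
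$$\|M_{\rm lo}\|\le\lambda\sqrt{r(x)}=\delta\epsilon .$$
Since $\hat M_d$ is a best approximation of rank at most $d$, we have $\|\hat M_d-M_{\rm hi}\|\le2\|\hat M-M_{\rm hi}\|\le4\epsilon$. Since $P_S^\perp\hat M_d=0$,
$$\sum_{i\le d}\sigma_i^2\|P_S^\perp q_i\|^2=\|P_S^\perp M_{\rm hi}\|^2\le16\epsilon^2 .$$
Put $X=(M_{\rm hi})_{\perp S}\succeq0$. Using $\sigma_i\ge\lambda$ for $i\le d$, we obtain
$$\|P_S-P_d\|^2=2\sum_{i\le d}\|P_S^\perp q_i\|^2\le32\nu\delta^6,\qquad\|X\|\le4\epsilon,\qquad\operatorname{tr}X\le16\epsilon^2/\lambda. \tag{15}$$

Let $X_1$ be the part of $X$ with eigenvalues above $16\lambda\delta^2$. The trace bound gives $\operatorname{rank}X_1\le\nu\delta^4$, and $\|X-X_1\|^2\le16\lambda\delta^2\operatorname{tr}X\le256\,\delta^2\epsilon^2$. Therefore
$$M_{\perp S}=X_1+X_2,\qquad\operatorname{rank}X_1\le\min(D,\nu\delta^4),\qquad\|X_1\|\le4\epsilon,\qquad\|X_2\|\le17\delta\epsilon. \tag{16}$$
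Both parts lie in $\mathcal T_S^\perp$, and $X_2$ has rank at most $2D$.

**Fitting.** Let $S'$ be $S$ or $S+H$. Lemma 3 applies to $S$ by (15). It applies to $S+H$ because in a search $w\le\min(4D,2\nu\delta)$, so that $\|P_{S+H}-P_d\|^2\le C\nu\delta$.

The exact least-squares solution $Y^*$ on $\mathcal T_{S'}$ satisfies
$$\mathcal A(M-Y^*)=\Pi_{S'}\mathcal AM_{\perp S'},\qquad\mathcal A(Y^*-M_{\parallel S'})=(I-\Pi_{S'})\mathcal AM_{\perp S'}.$$
By Lemma 3 and (6), any $Y'\in\mathcal T_{S'}$ within $\delta\epsilon$ of $Y^*$ therefore obeys
$$\|Y'-M\|\le C\|M_{\perp S'}\|+\delta\epsilon,\qquad\|\mathcal A(M-Y')-\Pi_{S'}\mathcal AM_{\perp S'}\|\le C\delta\epsilon. \tag{17}$$
If $\nu\delta^4<1$, then $X_1=0$, and (14) follows from (16) and (17) with $S'=S$.

**Searching.** Suppose $\nu\delta^4\ge1$. The matrix $E=M-\tilde M$ has rank at most $3D$ and norm at most $C\epsilon$, and $R=\mathcal A^*\mathcal AE$. We first show
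$$\mathrm{sv}_{w+1}(R)\le C\epsilon/\sqrt{\nu\delta}=C\lambda\delta^{5/2}. \tag{18}$$

- Suppose $w=\lceil\nu\delta\rceil$. The best symmetric rank-$w$ approximation $R_w$ satisfies $\|R_w\|^2=\langle\mathcal AR_w,\mathcal AE\rangle\le C\epsilon\|R_w\|$. So $\mathrm{sv}_{w+1}(R)\le C\epsilon/\sqrt w$.
- Suppose $w=4D$. Test $R-E$ against its best symmetric rank-$D$ approximation, using the first bound in (6). This gives $\mathrm{sv}_{D+1}(R-E)\le C\epsilon/\sqrt\nu$. Since $E$ has rank at most $3D$, Weyl's inequality gives the same bound for $\mathrm{sv}_{4D+1}(R)$.

Our choice of $p$ makes $V^{4/p}\le\delta^{-1/2}$. By (F4) and (18), $\|P_H^\perp R\|_{\rm op}\le C\lambda\delta^2$.

Let $Y=(X_1)_{\perp(S+H)}$. It lies in $\mathcal T_S^\perp$, has rank at most $\min(D,\nu\delta^4)$, and satisfies $\langle X_1,Y\rangle=\|Y\|^2$. Its range is orthogonal to $H$, so
$$\langle R,Y\rangle\le\sqrt{\nu\delta^4}\,\|Y\|\cdot C\lambda\delta^2=C\delta\epsilon\|Y\| .$$
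On the other hand, (17), (16), (6) and Lemma 4 give
$$\langle R,Y\rangle=\langle\mathcal AE,\mathcal AY\rangle\ge\langle\Pi_S\mathcal AX_1,\mathcal AY\rangle-C\delta\epsilon\|Y\|\ge\tfrac14\|Y\|^2-C\delta\epsilon\|Y\| .$$
Hence $\|Y\|\le C\delta\epsilon$, and $\|M_{\perp(S+H)}\|\le\|Y\|+\|X_2\|\le C\delta\epsilon$. Now (17) with $S'=S+H$ gives (14).

### All stages

**Accuracy.** At $x=x_1$ we have $\|M\|=\lambda\sqrt{r(x)}=\delta\epsilon$, so $\hat M=0$ is a valid start. A stage moves $x$ down by $(\ell-1)/16$, and over this distance $\ell$ changes by at most $(\ell-1)/8$. The next values therefore satisfy $\delta'\ge\delta^{9/8}$ and
$$\epsilon'=\epsilon\,\delta^{1/2}(\delta'/\delta)^3\ge\delta^{7/8}\epsilon .$$
For small $\delta_0$ this exceeds the right side of (14), so the induction continues. At the end, $\|\hat M-M\|\le\lambda\sqrt\nu\le\sigma_D/40$. Passing to the nearest $UU^\top$ at most doubles the error, because $M$ has that form.

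**Counting stages.** The stages cover disjoint intervals. Each has length comparable to its initial value of $\ell$, and $\ell$ stays within a constant factor on it. Every stage starts within $\ln(40\kappa\sqrt\nu)$ of $x_1$, and by (3) the last has length at most $C\ln(\kappa\nu)$. Hence
$$\sum_{\rm stages}\frac1\ell\le C\Phi,\qquad\sum_{\rm stages}\ell\le C\ln(\kappa\nu). \tag{19}$$
There are thus at most $C\ln(\kappa\nu)/\ell_{\min}$ stages.

A stage that searches has $r(x)\ge1/\nu$, so $\ell\le3\ln V$ and $p\le C\ln V/\ell$. By (19), the searches use at most $C\Phi\ln V$ products with $R$ in total. By (11), there are at most $CD\ln V$ searches.

The values of $d$ and $\delta$ in each stage are deterministic, and each $\Omega$ is independent of its $R$. A union bound over Lemmas 1, 3 and 4 and (F4) gives total failure probability at most $1/V$.

**Full queries.** A query with a basis of $S'$ reveals $\mathcal A$ on $\mathcal T_{S'}$. So each fit can be done exactly with one query, which also gives its residual. Each product with $R$ takes one more. All these queries have at most $5D\le\sqrt V$ columns. This gives the first bound.

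**Gradient queries.** Let $F$ and $W$ have $\lfloor D/2\rfloor$ columns each, and pad with a zero column if $D$ is odd. The second block of $\nabla\mathcal L([F,hW])$ is
$$h\,\mathcal A^*\mathcal A(FF^\top-M)W+h^3\mathcal A^*\mathcal A(WW^\top)W .$$
The values $h=1,2$ isolate the first term, and taking $F=0$ gives $\mathcal A^*\mathcal A(M)W$. A symmetric $Y$ of rank at most $10D$ is a signed sum of $O(1)$ matrices $FF^\top$. So $O(1)$ gradients give the product of $\mathcal A^*\mathcal A(Y-M)$ with any $5D$ vectors.

This implements a product with $R$. It also implements a projected gradient step for least squares on $\mathcal T_{S'}$, since the projection needs only the product with a basis of $S'$. By Lemma 3 and (6), that least-squares problem has curvature between $1/400$ and $C$. The starting point $\hat M_d\in\mathcal T_{S'}$ lies within $C\epsilon$ of its minimizer. So gradient descent completes a fit in $C\ln(1/\delta)\le C\ell$ steps. Summing with (19) gives the second bound. ∎

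## Appendix D: Derivation of Theorems 3 and 4

### Proof of Theorem 3

Here $1.4D\le\nu\le1.6D$. Suppose first that $2\le s\le\sqrt D$. Write $x=-s\ln u$ with $1\le u\le D$, so that
$$r(x)=\sum_{i=1}^D\min(i/u,u/i)^{2s}.$$
The summand is unimodal in $i$ with maximum at most 1. Comparison with its integral gives $r\le1+2u/s$. For $u\ge s$, at least $u/(2s)$ integers lie in $[u(1-1/s),u]$, and each contributes at least $1/16$. Therefore
$$\ln\frac{sD}u\le\ell\le\ln\frac{sD}u+5\quad(s\le u\le D),\qquad\ell\ge\ln D\quad(1\le u\le s).$$
Outside $[x_D,x_1]$, $\ell$ grows with slope 2. In particular $\ell_{\min}\ge\ln s$.

The range $s\le u\le D$ contributes to $\Phi$ an amount comparable to
$$s\int_{\ln s}^{\ln D}\frac{dy}{y^2}=s\Big(\frac1{\ln s}-\frac1{\ln D}\Big)\in\Big[\frac s{2\ln s},\frac s{\ln s}\Big].$$
The range $1\le u\le s$ contributes at most $s\ln s/\ln^2D$, and the two tails at most $1/\ln s$. Hence $\Phi=\Theta(s/\ln s)$.

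Take $s_0=e^{\ell_0}$. Theorem 1 gives the lower bound on the number of queries. Since $\ln(\kappa\nu)\le Cs\ln D$, Theorem 2 gives $Cs\ln V/\ln s$ full queries, or $C(s\ln V/\ln s+s\ln D)$ gradient queries. This proves the first two claims.

To bound the wall from above we must also treat $s>\sqrt D$. The set where $\mathrm{dist}(x)\le1$ then has measure at least
$$\sum_{i<D}\min\big(1,\,s\ln(1+1/i)\big)\ge\sum_{\sqrt D\le i<D}\frac{\sqrt D}{i+1}\ge c\sqrt D\ln D .$$
On this set $\ell\le C\ln D$ by (3), so $\Phi\ge c\sqrt D/\ln D$.

By Theorem 1, success with probability at least $1/2$ requires $\Phi\le C\tau$. In the stated range of $\tau$, this excludes $s>\sqrt D$. For $2\le s\le\sqrt D$ it forces $s/\ln s\le C\tau$, so $s\le C\tau\ln\tau$. Conversely, for a small absolute $c'$, the decay $s=c'\tau\ln\tau$ lies in $[s_0,\sqrt D]$ and is recovered within $T$ steps. ∎

### Proof of Theorem 4

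Put $\Lambda=\ln\bar\kappa$.

For the upper bound, note that $\int r(x)\,dx=D$. So $r>D/\sqrt\Lambda$ on a set of measure at most $\sqrt\Lambda$, and elsewhere $\ell\ge\frac12\ln\Lambda$. The interval $[x_D,x_1]$ has length at most $\Lambda$, and the two tails contribute at most 1. Hence
$$\Phi\le\sqrt\Lambda+\frac{4\Lambda}{\ln^2\Lambda}+1\le\frac{C\Lambda}{\ln^2\Lambda}.$$
Theorem 2 applies because $\ell_{\min}\ge1+\ln\rho$. Its additive term is at most $C(\Lambda+\ln V)$, which is absorbed because $\ln^2\Lambda\le\ln V$.

For the lower bound, space the $x_i$ evenly over an interval of length $\Lambda$. The spacing $\Lambda/(D-1)$ is at most 2. Every point of the interval then has at least $cD/\Lambda$ of the $x_i$ within distance 2. So $r\ge cD/\Lambda$ and $\ell\le\ln(\rho\Lambda)+C$ on the interval. This gives $\Phi\ge c_\rho\Lambda/\ln^2\Lambda$, with $c_\rho>0$ depending only on $\rho$. Theorem 1 completes the proof. ∎
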